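\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rek}{Remark}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Short Proofs of Event-Triggered Leader-Follower Consensus for Networked Euler-Lagrange Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the three consensus theorems of Liu, Ye, Qin and Yu for event-triggered Euler-Lagrange networks. The agents are fully actuated and have the usual inertia and Coriolis properties, and a stationary leader is the root of a directed spanning tree. We first treat the variable-gain algorithm for gravity-free followers on an undirected graph. After the energy estimate, global convergence follows from one identity: position error plus momentum solves a stable linear equation with a square-integrable input. We then treat the constant-gain algorithm for gravity-free followers on a directed graph. One scalar differential inequality replaces the original analysis of time-varying regions. It gives exponential convergence whenever the gain exceeds an explicit threshold, which depends on the model bounds, the graph, the trigger parameters and a bound on the initial errors.

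The same preliminary lemmas cover the adaptive algorithm, which allows gravity but needs a known regressor. A single argument excludes Zeno behaviour in all three theorems.
\end{abstract}

\section{Introduction}
A basic task in multi-agent coordination is leader-follower consensus, in which a group of followers must reach the position of a leader using measurements of their neighbours only. When the followers are manipulators or vehicles, their motion is governed by Euler-Lagrange equations \cite{kelly}. Under continuous feedback, model-independent consensus on undirected graphs has been analysed with Matrosov's theorem \cite{ren} and with strict Lyapunov functions \cite{nuno}. Adaptive controllers for directed graphs appear in \cite{mei}.

An event-triggered controller holds its output until a measurement error reaches a threshold, which may depend on the state \cite{dimarogonas} or decay with time \cite{seyboth}. Its analysis must also rule out Zeno behaviour, that is, infinitely many updates in finite time. Leaderless Euler-Lagrange networks were studied in this setting in \cite{huang}. For the leader-follower problem, Liu, Ye, Qin and Yu \cite{liu} combined the two kinds of threshold and obtained three main results. These are Theorems~3, 4 and~5 of their arXiv version, to which all our comparisons refer.

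The first two of these results have long proofs. For the variable-gain algorithm, \cite{liu} first shows by a Barbalat-type lemma that the velocities vanish. It then recovers the positions by integrating over moving time windows, applying a mean value inequality and differentiating the inverse inertia matrix. For the constant-gain algorithm, it uses Schur complements, two comparison quadratic forms, two positivity results for cubic polynomials and six successive gain thresholds, and then follows the trajectory between two time-varying regions. Much of this apparatus is also used in the later work \cite{ye} on tracking a moving leader. We know of no shorter proofs of these two theorems in the literature.

\subsection{Contributions of This Paper}
We prove all three theorems, with the controllers and trigger functions unchanged, and we assume no lemma of \cite{liu}. Throughout, the agents are as in Section~\ref{sec:EL} and the stationary leader is the root of a directed spanning tree.

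Firstly, we treat the variable-gain algorithm (no gravity, undirected follower graph). We keep the energy estimate of \cite{liu} and replace the rest of the convergence proof by the identity \eqref{eq:key} for position error plus momentum.

Secondly, we treat the constant-gain algorithm (no gravity, directed graph, initial errors in a known bounded set). Our Lyapunov function is a sum of two squares. For a large enough gain, one integration of \eqref{eq:linear} gives both boundedness and exponential decay. The gain condition is the single inequality \eqref{eq:gain}, and it can be met for any choice of trigger parameters.

Lastly, we treat the adaptive algorithm (gravity allowed, directed graph, known regressor). Its Lyapunov computation in \cite{liu} is already short, and we follow it. Our only change is to replace the results cited there by elementary arguments.

The individual tools are classical, and the contribution lies in using them to remove the steps listed above. The momentum form of the dynamics is familiar from fault detection \cite{deluca}. The sliding variable is due to Slotine and Li \cite{slotine}, and adding a position term to cancel its cross term is an idea of Spong, Ortega and Kelly \cite{spong}. Cubic Coriolis terms are dominated on a sublevel set in \cite{wen}. The weights in Lemma~\ref{lem:graph} are those of \cite[Lemma~4]{li}, and Lemma~\ref{lem:filter} is a standard input-output fact \cite{desoer}.

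\subsection{Structure of the Rest of the Paper}
Section~\ref{sec:background} sets up the model and states three lemmas, which are proved in the Appendix. Sections~\ref{sec:variable}, \ref{sec:directed} and \ref{sec:adaptive} each treat one algorithm and can be read independently. Section~\ref{sec:conclusion} concludes. Simulations of the algorithms can be found in \cite{liu}.

\section{Background and Problem Statement}\label{sec:background}
\subsection{Notations and Mathematical Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbf 1$ for a vector of ones, and $\otimes$ for the Kronecker product. A vector $y\in\mathbb R^{np}$ has blocks $y_1,\dots,y_n\in\mathbb R^p$. The square-integrable functions on $[0,T)$ form the space $\mathcal L_2[0,T)$, abbreviated to $\mathcal L_2$ when $T=\infty$. Beyond calculus and linear algebra we use only Peano's theorem: an ordinary differential equation with a continuous right-hand side has a local solution from every initial point.

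\subsection{Graph Theory}
The graph $\mathcal G$ has the leader $0$ and the followers $1,\dots,n$ as its vertices. The weight $a_{ij}\ge0$ is positive exactly when there is an edge from $j$ to $i$, and $a_{ii}=0$. The follower graph $\mathcal G_F$ is undirected if $a_{ij}=a_{ji}$ for all $i,j\ge1$.

\begin{assumption}\label{as:tree}
The leader has no incoming edges and is the root of a directed spanning tree of $\mathcal G$.
\end{assumption}

Let $L\in\mathbb R^{n\times n}$ be the follower block of the Laplacian, called $\mathcal L_{22}$ in \cite{liu}. Thus
\begin{equation}\label{eq:L}
(Lw)_i=\sum_{j=0}^n a_{ij}(w_i-w_j),\qquad w_0:=0 .
\end{equation}
Put $H=L\otimes I_p$.

\begin{lem}\label{lem:graph}
Under Assumption~\ref{as:tree}, $L$ is invertible and the vector $\gamma=(L^\top)^{-1}\mathbf 1$ has positive entries. With $\Gamma=\diag(\gamma)\otimes I_p$,
\begin{equation}\label{eq:coercive}
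2y^\top\Gamma Hy\ge\|y\|^2\qquad\text{for all }y\in\mathbb R^{np}.
\end{equation}
If $\mathcal G_F$ is undirected, then $H$ is symmetric positive definite.
\end{lem}

We write $\bar\gamma=\max_i\gamma_i$ and $\underline\gamma=\min_i\gamma_i$.

\begin{lem}\label{lem:filter}
Let Assumption~\ref{as:tree} hold, and let $\sigma>0$ and $0<T\le\infty$. Suppose that $y:[0,T)\to\mathbb R^{np}$ is locally absolutely continuous and $\dot y+\sigma Hy\in\mathcal L_2[0,T)$. Then $y$ is bounded and lies in $\mathcal L_2[0,T)$. If $T=\infty$, then also $y(t)\to0$.
\end{lem}

\subsection{Euler-Lagrange Systems}\label{sec:EL}
Follower $i$ has coordinates $q_i\in\mathbb R^p$, input $\tau_i\in\mathbb R^p$ and dynamics
\begin{equation}\label{eq:EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i .
\end{equation}
As is implicit in \cite{liu}, $M_i$ is continuously differentiable, and $C_i$, $g_i$ and the regressor $Y_i$ below are continuous. Of the standard properties \cite{kelly} assumed in \cite{liu}, we need the following, where $k_{\underline m},k_{\overline M},k_C$ are positive constants.
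\begin{enumerate}[label=P\arabic*]
\item\label{P:M} $M_i=M_i^\top$ and $k_{\underline m}I_p\le M_i\le k_{\overline M}I_p$.
\item\label{P:C} $\|C_i(q_i,\dot q_i)\|\le k_C\|\dot q_i\|$.
\item\label{P:skew} $\dot M_i=C_i+C_i^\top$.
\item\label{P:Y} (Section~\ref{sec:adaptive} only.) $M_ix+C_iy+g_i=Y_i(q_i,\dot q_i,x,y)\Theta_i$ for all $x,y\in\mathbb R^p$, with $Y_i$ known and $\Theta_i$ an unknown constant vector.
\end{enumerate}
By \ref{P:skew}, every differentiable signal $s_i$ satisfies
\begin{equation}\label{eq:passive}
\frac{d}{dt}\big(s_i^\top M_is_i\big)=2s_i^\top(M_i\dot s_i+C_is_i).
\end{equation}
We set $M=\diag(M_1,\dots,M_n)$ and $C=\diag(C_1,\dots,C_n)$.

\begin{assumption}[Sections~\ref{sec:variable} and \ref{sec:directed} only]\label{as:gravity}
Every $g_i$ is identically zero.
\end{assumption}

\subsection{Problem Statement}
The leader rests at $q_0$. Let $u_i=q_i-q_0$ and $v_i=\dot q_i$, so that $\dot u=v$ and
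\[
(Hu)_i=\sum_{j=0}^n a_{ij}(q_i-q_j).
\]
\emph{Leader-follower consensus} means that $u(t)\to0$ and $v(t)\to0$ as $t\to\infty$.

Each trigger function contains an offset $\omega_i(t)=\kappa_i\exp(-\varepsilon_it)$, with arbitrary $\kappa_i,\varepsilon_i>0$. We put $\omega=\sum_i\omega_i$. Let the state $\xi$ consist of $u$, $v$ and any adapted gains or parameters, and let $0=t_0^i<t_1^i<\cdots$ be the event times of agent $i$. All three closed loops have the form $\dot\xi=F(\xi,\tau)$, where on $[t_k^i,t_{k+1}^i)$ the input and the trigger function are
\begin{equation}\label{eq:general}
\tau_i=\phi_i(\xi(t_k^i)),\qquad
f_i=d_i(\xi(t_k^i),\xi(t))-\omega_i(t).
\end{equation}
Here $F,\phi_i,d_i$ are continuous and $d_i(\xi,\xi)\le0$. The next event $t_{k+1}^i$ is the first later time, if any, at which this expression for $f_i$ vanishes. Since $f_i<0$ just after an update, $f_i\le0$ at all times.

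A \emph{solution} on $[0,T)$ is a continuous trajectory which obeys these rules and has finitely many events in each compact subinterval. Solutions exist locally by Peano's theorem. Below we consider an arbitrary solution that cannot be extended, and $[0,T)$ always denotes its interval of existence. Proving $T=\infty$ therefore excludes both finite escape and Zeno behaviour. Time derivatives are taken between events.

\begin{lem}\label{lem:zeno}
If $\xi$ is bounded on $[0,T)$, then $T=\infty$.
\end{lem}

\section{Main Result: The Variable-Gain Controller on Undirected Networks}\label{sec:variable}
The first algorithm of \cite{liu} is
\begin{equation}\label{eq:control1}
\tau_i(t)=-z_i(t_k^i),\quad z_i=(Hu)_i+\mu_iv_i,\quad \dot\mu_i=\alpha\|v_i\|^2 .
\end{equation}
With $e_i(t)=z_i(t_k^i)-z_i(t)$, its trigger function is
\begin{equation}\label{eq:trigger1}
f_i=\|e_i\|^2-\beta_i\|v_i\|^2-\omega_i .
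\end{equation}

\begin{theorem}[{\cite[Theorem 3]{liu}}]\label{thm:variable}
Let Assumptions~\ref{as:tree} and \ref{as:gravity} hold and let $\mathcal G_F$ be undirected. For all $\alpha,\beta_i>0$, all $\mu_i(0)\ge0$ and all initial positions and velocities, the algorithm \eqref{eq:control1}--\eqref{eq:trigger1} achieves leader-follower consensus without Zeno behaviour.
\end{theorem}

\begin{proof}
Put $K=\diag(\mu_1,\dots,\mu_n)\otimes I_p$ and $\beta=\max_i\beta_i$. The dynamics and the inequalities $f_i\le0$ give
\begin{equation}\label{eq:loop1}
M\dot v+Cv=-Hu-Kv-e,\quad \|e\|^2\le\beta\|v\|^2+\omega .
\end{equation}

\emph{1) Boundedness and absence of Zeno behaviour.} As in \cite{liu}, take
\[
V=u^\top Hu+v^\top Mv+\frac1\alpha\sum_{i=1}^n(\mu_i-\bar\mu)^2 ,
\]
and choose $\bar\mu=1+\beta/2$. By \eqref{eq:passive}, \eqref{eq:loop1} and the symmetry of $H$,
\begin{align*}
\dot V&=-2\bar\mu\|v\|^2-2v^\top e\\
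&\le(1-2\bar\mu)\|v\|^2+\|e\|^2\le-\|v\|^2+\omega .
\end{align*}
Since $V\ge0$ and $\omega$ is integrable, $V$ is bounded and $v\in\mathcal L_2[0,T)$. By Lemma~\ref{lem:graph} and \ref{P:M}, the signals $u$, $v$ and $K$ are bounded, so $T=\infty$ by Lemma~\ref{lem:zeno}. By \eqref{eq:loop1}, $e\in\mathcal L_2$ as well.

\emph{2) Convergence.} Let $y=u+Mv$. By \ref{P:skew} and \eqref{eq:loop1}, the momentum obeys $\frac{d}{dt}(Mv)=C^\top v-Hu-Kv-e$. Hence
\begin{equation}\label{eq:key}
\dot y+Hy=(I+HM+C^\top-K)\,v-e .
\end{equation}
The matrix multiplying $v$ is bounded, by Part~1, \ref{P:M} and \ref{P:C}. The right-hand side is therefore in $\mathcal L_2$, and Lemma~\ref{lem:filter} gives $y\in\mathcal L_2$ and $y\to0$. Then $u=y-Mv\in\mathcal L_2$, so $\dot u+Hu\in\mathcal L_2$, and the same lemma gives $u\to0$. Finally, $v=M^{-1}(y-u)\to0$ by \ref{P:M}.
\end{proof}

\begin{rek}
The energy estimate controls the integral of $\|v\|^2$ but not that of $\|u\|^2$, and this is what lengthens the original proof. The vectors $y$ and $u$ differ by a signal in $\mathcal L_2$. Up to such a signal, the restoring force $-Hu$ is thus the linear damping $-Hy$.
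\end{rek}

\section{The Constant-Gain Controller on Directed Networks}\label{sec:directed}
The second algorithm of \cite{liu} uses one constant gain $\mu$:
\begin{equation}\label{eq:control2}
\tau_i(t)=-z_i(t_k^i),\qquad z=H(u+\mu v).
\end{equation}
With $e_i(t)=z_i(t_k^i)-z_i(t)$, its trigger function is
\begin{equation}\label{eq:trigger2}
f_i=\|e_i\|^2-\frac{\beta_1^2}{\mu^2}\|(Hu)_i\|^2-\beta_2^2\|(Hv)_i\|^2-\omega_i .
\end{equation}

\begin{assumption}\label{as:initial}
The initial errors satisfy $\|u(0)\|\le k_a$ and $\|v(0)\|\le k_b$, where $k_a$ and $k_b$ are known and may be arbitrarily large.
\end{assumption}

Given $\beta_1,\beta_2\ge0$, put $\beta=\max\{\beta_1,\beta_2\}$. Define positive constants $c$ and $R$, neither of which depends on $\mu$, by
\begin{align*}
c&=3\bar\gamma\,\big(k_{\overline M}+k_C+\beta\|H\|+\bar\gamma\big),\\
R^2&=k_a^2+\bar\gamma k_{\overline M}(k_a+k_b)^2+2\sum_{i=1}^n\frac{\kappa_i}{\varepsilon_i}.
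\end{align*}

\begin{theorem}[{explicit form of \cite[Theorem 4]{liu}}]\label{thm:directed}
Let Assumptions~\ref{as:tree}--\ref{as:initial} hold, let $\beta_1,\beta_2\ge0$, and let
\begin{equation}\label{eq:gain}
\mu>\max\{1,\,2c,\,R\}.
\end{equation}
Then the algorithm \eqref{eq:control2}--\eqref{eq:trigger2} has no Zeno behaviour, and for all $t\ge0$,
\begin{align*}
\|u(t)\|&\le R\exp(-\lambda t/2),\\
\|v(t)\|&\le\big(1+(\underline\gamma k_{\underline m})^{-1/2}\big)R\exp(-\lambda t/2),
\end{align*}
where $\lambda=\min\{1/(4\mu),\varepsilon_1/2,\dots,\varepsilon_n/2\}$. In particular, leader-follower consensus is semi-global and exponential.
\end{theorem}

\begin{proof}
Put $x=u/\mu$, $s=x+v$ and $\rho=(\|x\|^2+\|v\|^2)^{1/2}$. Then $\|s\|\le\sqrt2\rho$, and summing the inequalities $f_i\le0$ gives $\|e\|\le\beta\|H\|\rho+\sqrt\omega$. Since $\tau=-\mu Hs-e$ and $\dot x=v/\mu$, the closed loop is
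\[
M\dot s+Cs=-\mu Hs+r,\qquad r:=\mu^{-1}Mv+Cx-e .
\]

\emph{1) A linear differential inequality.} Take
\begin{equation}\label{eq:V2}
V=\|u\|^2+s^\top\Gamma Ms .
\end{equation}
Apply \eqref{eq:passive} to each block and use \eqref{eq:coercive}. The cross term $x^\top v$ cancels:
\begin{align}
\dot V&=2\mu x^\top v-2\mu s^\top\Gamma Hs+2s^\top\Gamma r\notag\\
&\le2\mu x^\top v-\mu\|x+v\|^2+2\bar\gamma\|s\|\|r\|\notag\\
&=-\mu\rho^2+2\bar\gamma\|s\|\|r\| .\label{eq:cancel}
\end{align}
Consider a time at which $\|u\|\le\mu$, that is, $\|x\|\le1$. By \ref{P:M}, \ref{P:C} and $\mu>1$,
\[
\|r\|\le(k_{\overline M}+k_C+\beta\|H\|)\rho+\sqrt\omega .
\]
As $2\sqrt2\,\bar\gamma\rho\sqrt\omega\le2\bar\gamma^2\rho^2+\omega$, the last term of \eqref{eq:cancel} is at most $c\rho^2+\omega$. Also $V\le(\mu^2+2\bar\gamma k_{\overline M})\rho^2\le2\mu^2\rho^2$, because $2\bar\gamma k_{\overline M}\le c\le\mu^2$. Using $\mu>2c$, we obtain
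\begin{equation}\label{eq:linear}
\dot V\le-\frac\mu2\rho^2+\omega\le-\lambda V+\omega\quad\text{whenever }\|u\|\le\mu .
\end{equation}

\emph{2) Integration.} If $\|u\|\le\mu$ on $[0,t]$, then \eqref{eq:linear} and $\lambda\le\varepsilon_i/2$ give
\begin{equation}\label{eq:decay}
\exp(\lambda t)V(t)\le V(0)+2\sum_{i=1}^n\frac{\kappa_i}{\varepsilon_i}\le R^2 ,
\end{equation}
and hence $\|u(t)\|\le R<\mu$. Since $\|u(0)\|<\mu$, there is no first time at which $\|u\|$ equals $\mu$. So \eqref{eq:decay} holds on all of $[0,T)$. The stated bounds follow from $\|u\|^2\le V$, $\underline\gamma k_{\underline m}\|s\|^2\le V$ and $\|v\|\le\|s\|+\|u\|$. Lemma~\ref{lem:zeno} then gives $T=\infty$.
\end{proof}

\begin{rek}
Theorem~4 of \cite{liu} asserts semi-global exponential consensus for a sufficiently large $\mu$ and sufficiently small $\beta_1,\beta_2$. It assumes $\|u_i(0)\|\le k_a/\sqrt n$ and $\|v_i(0)\|\le k_b/\sqrt n$, which implies Assumption~\ref{as:initial}. It is therefore contained in Theorem~\ref{thm:directed}. Moreover, \eqref{eq:gain} remains true when $k_a$ and $k_b$ decrease, so the decay bounds also hold with $R$ computed from the actual initial errors.
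\end{rek}

\begin{rek}
Two changes account for the shortening. Firstly, in our notation twice the Lyapunov function of \cite{liu} is $2u^\top\Gamma Hu+s^\top\Gamma Ms-x^\top\Gamma Mx$. Its negative term leads to the Schur complements and comparison forms, whereas \eqref{eq:V2} bounds $\|u\|^2$ directly for every $\mu$. Secondly, \cite{liu} tracks the shrinking region in which the offset may make $\dot V$ positive. In \eqref{eq:linear} the offset is an integrable input, and the sign of $\dot V$ is never needed.
\end{rek}

\section{The Adaptive Controller on Directed Networks}\label{sec:adaptive}
We now allow gravity. Fix $\alpha>0$, numbers $\eta_i\in(0,1)$ and symmetric positive definite matrices $K_i$ and $\Lambda_i$. Let $k_i=\lambda_{\min}(K_i)$, and put
\[
s=v+\alpha Hu,\qquad Y_i=Y_i\big(q_i,v_i,-\alpha(Hv)_i,-\alpha(Hu)_i\big).
\]
Up to the names of the constants, the third algorithm of \cite{liu} is
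\begin{equation}\label{eq:control3}
\begin{aligned}
\tau_i(t)&=-K_is_i(t_k^i)+(Y_i\hat\Theta_i)(t_k^i),\\
\dot{\hat\Theta}_i&=-\Lambda_iY_i^\top s_i .
\end{aligned}
\end{equation}
With $e_i=s_i(t_k^i)-s_i$ and $\zeta_i=(Y_i\hat\Theta_i)(t_k^i)-Y_i\hat\Theta_i$, its trigger function is
\begin{equation}\label{eq:trigger3}
f_i=\|\zeta_i\|+\|K_i\|\|e_i\|-\tfrac12\eta_ik_i\|s_i\|-\omega_i .
\end{equation}

\begin{theorem}[{\cite[Theorem 5]{liu}}]\label{thm:adaptive}
Let Assumption~\ref{as:tree} and \ref{P:Y} hold. From every initial state, the algorithm \eqref{eq:control3}--\eqref{eq:trigger3} achieves leader-follower consensus without Zeno behaviour.
\end{theorem}

\begin{proof}
\emph{1) Boundedness and absence of Zeno behaviour.} Put $\tilde\Theta_i=\hat\Theta_i-\Theta_i$ and $r_i=\zeta_i-K_ie_i$. By \eqref{eq:EL} and \ref{P:Y},
\[
M_i\dot s_i+C_is_i=-K_is_i+Y_i\tilde\Theta_i+r_i ,
\]
and $f_i\le0$ gives $\|r_i\|\le\frac12k_i\|s_i\|+\omega_i$. As in \cite{slotine,liu}, take $V_i=s_i^\top M_is_i+\tilde\Theta_i^\top\Lambda_i^{-1}\tilde\Theta_i$. By \eqref{eq:passive} and \eqref{eq:control3},
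\begin{align*}
\dot V_i&=-2s_i^\top K_is_i+2s_i^\top r_i\\
&\le-k_i\|s_i\|^2+2\omega_i\|s_i\|\le-\frac{k_i}{2}\|s_i\|^2+\frac{2}{k_i}\omega_i^2 .
\end{align*}
Thus $s$ and every $\hat\Theta_i$ are bounded, and $\dot u+\alpha Hu=s\in\mathcal L_2[0,T)$. By Lemma~\ref{lem:filter}, $u$ is bounded, and hence so is $v=s-\alpha Hu$. Lemma~\ref{lem:zeno} gives $T=\infty$.

\emph{2) Convergence.} Lemma~\ref{lem:filter} now gives $u\to0$. The state and the input are bounded, so $\|\dot v\|\le B$ for some constant $B$. For each $\delta>0$,
\[
\|v(t)\|\le\delta^{-1}\|u(t+\delta)-u(t)\|+B\delta .
\]
Letting $t\to\infty$ and then $\delta\to0$ shows that $v\to0$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
We have derived the three consensus theorems of \cite{liu}, under their original hypotheses, from three elementary lemmas. For the variable-gain algorithm, the variable $u+Mv$ turns the energy estimate into convergence. For the constant-gain algorithm, the function \eqref{eq:V2} reduces the analysis to one linear differential inequality and yields an explicit gain condition. That condition is sufficient, and we have not optimised it. As in \cite{liu}, we obtain no lower bound on the inter-event times that is uniform over $[0,\infty)$.

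\appendices
\section{Proofs for Section~\ref{sec:background}}

\subsection{Lemma~\ref{lem:graph}}
We claim that $Lw\ge0$ implies $w\ge0$, entry by entry. Suppose instead that $m=\min_iw_i<0$. If $w_i=m$, then every term in \eqref{eq:L} is nonpositive and their sum is nonnegative, so $w_j=m$ whenever $a_{ij}>0$. Following the spanning tree back to its root gives $w_0=m$, which contradicts $w_0=0$.

Applying the claim to $\pm w$ with $Lw=0$ shows that $L$ is invertible. It also shows that the columns of $L^{-1}$ are nonnegative. They are nonzero, so their sums $\gamma_i$ are positive.

Given $y$, put $y_0=0$ and $w_i=\|y_i\|^2$. Since $2y_i^\top(y_i-y_j)\ge w_i-w_j$, equation \eqref{eq:L} gives
\[
2y^\top\Gamma Hy\ge\gamma^\top Lw=\mathbf 1^\top w=\|y\|^2 .
\]
If $\mathcal G_F$ is undirected, then $H$ is symmetric, and inserting an eigenvector into this inequality shows that its eigenvalue is positive. \hfill$\square$

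\subsection{Lemma~\ref{lem:filter}}
Let $h=\dot y+\sigma Hy$. By \eqref{eq:coercive}, almost everywhere,
\begin{align*}
\frac{d}{dt}(y^\top\Gamma y)&\le-\sigma\|y\|^2+2\bar\gamma\|y\|\|h\|\\
&\le-\frac\sigma2\|y\|^2+\frac{2\bar\gamma^2}{\sigma}\|h\|^2 .
\end{align*}
Integration shows that $y$ is bounded and square integrable. Then $\dot y=h-\sigma Hy$ is square integrable too, so $\|y\|^2$ has the integrable derivative $2y^\top\dot y$. If $T=\infty$, it follows that $\|y\|^2$ has a limit, which is zero because $y\in\mathcal L_2$. \hfill$\square$

\subsection{Lemma~\ref{lem:zeno}}
Suppose that $T<\infty$. Since $\xi$ is bounded, so are $\tau$ and $\dot\xi$. Hence $\xi(t)$ has a limit $\xi^*$ as $t\uparrow T$. If agent $i$ had infinitely many events, then $t_k^i\uparrow T$, and letting $k\to\infty$ in
\[
d_i\big(\xi(t_k^i),\xi(t_{k+1}^i)\big)=\omega_i(t_{k+1}^i)
\]
would give $0\ge d_i(\xi^*,\xi^*)=\omega_i(T)>0$. So there are only finitely many events. Set $\xi(T)=\xi^*$ and carry out any updates due at time $T$. Every $f_i$ is now negative. By Peano's theorem and continuity, the solution continues past $T$ with constant inputs, contrary to the definition of $T$. \hfill$\square$

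\end{document}
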